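# THE POSSIBLE ORDERS OF CONVERGENCE OF RATIONAL ONE-POINT ITERATIONS WITH MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locally convergent one-point iterations with finite memory for a simple real zero of a smooth function $f$. They evaluate $f,\dots,f^{(s-1)}$ once per step and are given by a fixed rational formula with integer coefficients. We prove that a number $p>1$ is the R-order of such a method if and only if $p<s+1$ and the rationals above $p$ form a $\Sigma^1_1$ set. The order can in addition be made a true limit, for all nearby starting values of comparable accuracy, if and only if $p$ is the limit of a computable sequence. In particular, transcendental and noncomputable orders occur, and no algorithm can decide from the formula whether a method has higher order than the secant method.

*Mathematics Subject Classification.* 65H05, 03D78.

*Key words and phrases.* Nonlinear equation, secant method, method with memory, R-order of convergence, undecidability.

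## 1. Introduction

A nonlinear equation $f(x)=0$ can seldom be solved in closed form, and the iterations used instead are ranked by their order of convergence. At a simple zero, the Newton method

$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)} \tag{1.1}$$

has order 2. The secant method

$$x_{n+1}=x_n-\frac{x_n-x_{n-1}}{f(x_n)-f(x_{n-1})}f(x_n), \tag{1.2}$$

which remembers one earlier point, has order $(1+\sqrt5)/2$.

Other uses of memory lead to other numbers. McDougall and Wotherspoon [11] reached $1+\sqrt2$ with a predictor-corrector scheme. Jain, Bhatta and Jnawali [9] combined that scheme with (1.2). They found the order by tabulating the exponents $3,11,39,139,\dots$ of the initial error, whose ratios settle at $3.5615\ldots=(3+\sqrt{17})/2$. Herzberger [7] made such calculations systematic: when the errors obey a monomial recurrence, the order is obtained from the spectral radius of a matrix.

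Two questions lie behind these calculations. Which numbers can be the order of a method? Can the order always be found from the formula? We answer both for the one-point iterations with memory of Traub [18],

$$x_{n+1}=\Phi\big(x_j,f(x_j),\dots,f^{(s-1)}(x_j)\;:\;n-m\le j\le n\big), \tag{1.3}$$

when $\Phi$ is a given quotient of polynomials with integer coefficients. We call (1.3) a *rational method with memory $m$*. The integer $s\ge1$ is fixed throughout.

Let $\alpha$ be a simple zero of a real $C^\infty$ function $f$ on an open interval, and put $e_n=x_n-\alpha$. The iteration stops if it hits $\alpha$. The method is *locally convergent* if, for all such $f$ and $\alpha$, all distinct $x_0,\dots,x_m$ close enough to $\alpha$ give a well-defined sequence converging to $\alpha$. Following [14], the *R-order* of such a sequence is

$$\liminf_{n\to\infty}\big|\log|e_n|\big|^{1/n}, \tag{1.4}$$

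or $\infty$ if it stops. The R-order of the method is the infimum over all $f$, all $\alpha$ and all generated sequences converging to $\alpha$.

Our first aim is to show that the R-order of a locally convergent rational method is strictly below $s+1$. Traub [18] conjectured this for finite memory. Brent, Winograd and Wolfe [3] proved the bound $s+1$, which is attained with unlimited memory. The maximality of interpolatory methods was studied in [15, 19] under other hypotheses and notions of order. For multipoint methods without memory, the optimal bound was recently proved by Colbrook [4].

Next, and this is the main part of the paper, we show that the only other restriction is a logical one. A set of rationals is $\Sigma^1_1$ if it is defined by one existential quantifier over sequences of integers followed by an arithmetical condition [16]. We prove that the R-orders above 1 are exactly the numbers $p\in(1,s+1)$ for which $\{r\in\mathbb Q:r>p\}$ is $\Sigma^1_1$ (Theorem 3.3). We also determine which of them can be observed as a true limit in (1.4) from all ordinary starting values (Theorem 3.4), and we deduce that the order cannot be computed (Theorem 4.2).

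We know of no earlier rational method whose order is not algebraic. For comparison, the attraction rate of a dominant holomorphic germ in two variables is a quadratic integer [5], whereas the degree growth rate of a rational map can be transcendental [1]. Our construction uses two known ideas: piecewise linear maps can simulate machines [2, 10], and rational maps become piecewise linear on a logarithmic scale [17]. The form of the classification is modelled on that of entropies in [8]. The difficulty here is that (1.3) has no storage apart from its iterates, that $f$ perturbs every step, and that every choice of starting values must be controlled.

## 2. Restrictions on the Order

We begin with the upper bound.

**Theorem 2.1.** *There is $\varepsilon=\varepsilon(m,s)>0$ such that every locally convergent rational method with memory $m$ has R-order at most $s+1-\varepsilon$.*

*Proof.* Suppose the R-order exceeds $q>1$. Let $k=(m+1)(s+1)$ be the number of arguments of $\Phi$, and put

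$$J=\tbinom{k+1}{2},\qquad H=k+J+2,\qquad \eta=\tfrac1{10}(s+1)^{-H}.$$

We show that $q\le(s+1)(1-\eta/2)^{1/H}$.

*Step 1: a uniform estimate.* For a real power series $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Consider $f=(x-\alpha)P$ on $(-1,1)$, where $|\alpha|<\frac12$ and $\|P-1\|<\frac12$. These pairs $(\alpha,P)$ form an open subset of a Banach space. Write $\Omega_n=\prod_{l\le n}(x-x_l)^s$, with $\Omega_{-1}=1$.

For fixed starting values and fixed $n$, the pairs for which the iteration stops at $x_n$ are nowhere dense. Indeed, adding a small multiple of $\Omega_{n-1}$ to $f$ moves the zero without changing $x_0,\dots,x_n$. For every pair outside these sets there are rational starting values, a rational $r<1$ and an integer $n_0$ such that the iteration never stops and

$$|x_n|\le r\quad(n\ge0),\qquad |e_n|\le\exp(-q^n)\quad(n\ge n_0). \tag{2.1}$$

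By Baire's theorem, one choice of these data works on a set $E$ that is dense in a ball.

Let $N$ be large, and restrict $P$ to polynomials of degree less than $s(N+1)$. Then $e_0,\dots,e_N$ are rational functions of $\alpha$ and the coefficients of $P$, of degree at most $\Delta=\exp O(N\log N)$. They are defined and nonzero for generic parameters. To see this, take a pair in $E$ and replace $P$ by its Hermite interpolant at $x_0,\dots,x_N$. By density and continuity, (2.1) holds for $n\le N$ at generic parameters in the ball.

The ball contains a parameter cube of side $c/N$, with $c>0$ fixed. On a coordinate line, the logarithmic derivative of $e_n$ is at most $2\Delta/u$ at distance at least $u$ from its zeros and poles. This excludes a set of length at most $4\Delta u$. By Fubini's theorem we can therefore fix a generic point of the cube at which all first partial derivatives of each $e_n$, $n\le N$, are bounded by $|e_n|\exp O(N\log N)$.

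*Step 2: variations.* Vary $f$ in the direction of a polynomial $h$ of degree at most $s(N+1)$, and denote derivatives by dots. Then $\dot\alpha=-h(\alpha)/P(\alpha)$ and $\dot P=(h+\dot\alpha P)/(x-\alpha)$. Both are $O(\|h\|)$, since $\|(x-\alpha)\dot P\|\ge\frac12\|\dot P\|$. Hence

$$\dot x_n=0\quad\Longrightarrow\quad |h(\alpha)|\le\|h\|\,|e_n|\exp O(N\log N). \tag{2.2}$$

The variation of $f^{(j)}(x_l)$ is $h^{(j)}(x_l)+f^{(j+1)}(x_l)\dot x_l$. By induction, the variations of all data at $x_0,\dots,x_n$ depend only on $h$ modulo $\Omega_n$.

Put $a_n=\log(2/|e_n|)>0$ and $S_n=N^2+s\sum_{l\le n}a_l$, so that $|\Omega_n(\alpha)|\ge\exp(N^2-S_n)$. Taking $h=\Omega_n$ in (2.2), at the index $n+1$, gives

$$a_{n+1}\le S_n,\qquad S_{n+1}\le(s+1)S_n\qquad(-1\le n<N). \tag{2.3}$$

Call $n$ *good* if $a_{n+1}\ge(1-\eta)S_n$.

*Step 3: no $H$ consecutive indices in $[0,N)$ are good.* Suppose $n-k-1,\dots,n+J$ are good. By (2.3),

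$$a_{n-k}\ge0.9\,S_{n-k-1}\ge0.9N^2,\qquad a_{l+1}\ge\tfrac32a_l\quad(n-k\le l\le n+J). \tag{2.4}$$

Since $\Phi$ has only $k$ arguments, there are $b_0,\dots,b_k$, not all zero, such that the direction $h^*=\sum_i b_i\Omega_n/(x-x_{n-i})$ gives zero variation to all its arguments at step $n$. For $0\le j\le J$, put

$$\omega_j=\frac{\Omega_{n+j}}{\Omega_n},\qquad c_{ij}=\frac{b_i}{\omega_j(x_{n-i})},\qquad h=\sum_{i=0}^k c_{ij}\frac{\Omega_{n+j}}{x-x_{n-i}}.$$

Then $h\equiv h^*$ modulo $\Omega_n$, and $h$ vanishes to order $s$ at $x_{n+1},\dots,x_{n+j}$. Thus $\dot x_{n+j+1}=0$. With $t_{ij}=c_{ij}/e_{n-i}$, (2.2)–(2.4) yield

$$\Big|\sum_i t_{ij}\Big|\le \exp(\eta S_{n+j})\max_i|c_{ij}|\le2\exp(-0.8N^2)\max_i|t_{ij}|.$$

So, for each $j$, two of the numbers $|t_{ij}|$ are nonzero and within a factor $2k$ of each other. But (2.4) gives

$$|t_{ij}|=(1+o(1))\,|b_i|\,|e_{n-i}|^{-sj-1},$$

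and the quotient of any two of the $|e_{n-i}|$ tends to $0$ or $\infty$ as $N\to\infty$. Hence one pair of indices cannot serve two values of $j$. There are $J$ pairs and $J+1$ values of $j$, a contradiction.

At an index that is not good, $S_{n+1}\le(s+1)(1-\eta/2)S_n$. Therefore

$$q^N\le S_N\le N^2(s+1)^{N+1}(1-\eta/2)^{\lfloor N/H\rfloor}.$$

Taking $N$th roots and letting $N\to\infty$ completes the proof. $\square$

An order that can be read from successive ratios is much more restricted. The argument is the familiar one of comparing weights of monomials (compare [5]).

**Theorem 2.2.** *Let $f$ be a polynomial. If a rational method with memory $m$ generates a sequence with $e_n\to0$ and $\log|e_{n+1}|/\log|e_n|\to p\in(1,\infty)$, then $p$ is algebraic of degree at most $m+1$.*

*Proof.* We may assume that $1,p,\dots,p^m$ are linearly independent over $\mathbb Q$. The error $e_{n+1}$ is a quotient of two fixed nonzero polynomials in $e_{n-m},\dots,e_n$. Give these variables the weights $1,p,\dots,p^m$. Each polynomial has a unique monomial of least weight, which dominates along the sequence. Taking logarithms gives $p^{m+1}\in\mathbb Z+\mathbb Zp+\dots+\mathbb Zp^m$. $\square$

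## 3. Methods with Prescribed Order

Write $y_n=f(x_n)$. Let $G_n$ be the Hermite interpolant of $f^{-1}$ at $y_{n-m},\dots,y_n$, each node having multiplicity $s$. Classical inverse interpolation takes $x_{n+1}=G_n(0)$. We propose instead

$$x_{n+1}=G_n\big(R(y_{n-m},\dots,y_n)\big), \tag{3.1}$$

where $R$ is a rational function over $\mathbb Q$. This is a rational method. If the nodes are small and $|R|\le\min_j|y_j|$, the interpolation error formula gives

$$y_{n+1}=R(y_{n-m},\dots,y_n)+O\big(|y_{n-m}\cdots y_n|^s\big). \tag{3.2}$$

In this section $a_n=-\log_2|y_n|$, which may replace $|\log|e_n||$ in (1.4). We call $\mathbf a=(a_{n-m},\dots,a_n)$ the *window* and put $\sigma=s(a_{n-m}+\dots+a_n)$.

Distinct starting values are *$\kappa$-balanced* if $|e_i|\le|e_j|^{1-\kappa}$ for all $i,j\le m$. For each $\kappa\in(0,1)$, these starting vectors have Lebesgue density one at $(\alpha,\dots,\alpha)$.

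The function $R$ will be built from a *machine*. A machine has five counters $c_1,\dots,c_5\in\{0,1,2,\dots\}$ and finitely many states, each coloured 0 or 1. An instruction leads from one state to another, possibly the same, and adds $d_i\in\{-1,0,1\}$ to each $c_i$. From each state there leaves one of the following:

- a single instruction;
- two instructions, guarded by $c_i=0$ and $c_i>0$ for some $i$;
- two instructions, between which the choice is free.

We allow $d_i=-1$ only under the guard $c_i>0$. The machine is *deterministic* if it has no free choices. A *run* is an infinite legal sequence of instructions, starting from any state and any counter values. It is *initial* if it starts from a designated initial state with z<br>ero counters. Let $\theta_t$ be the proportion of colour 1 among its first $t$ states.

Fix $m\ge11$ and a rational $\beta\ge3/2$ with

$$s(\beta^{-1}+\dots+\beta^{-m})>1. \tag{3.3}$$

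Fix also an integer $T\ge1$ and even integers $4\le\lambda_0<\lambda_1<\beta^{7T}$. Put $p_i=\lambda_i^{1/(7T)}$ and $p(\theta)=p_0^{1-\theta}p_1^\theta$. A sequence of iterates *follows* a run if

$$a_n^{1/n}-p\big(\theta_{\lfloor n/(7T)\rfloor}\big)\to0.$$

This notion is unaffected by dropping finitely many iterates or instructions.

**Theorem 3.1.** *From these parameters and a machine one can compute $R$ such that (3.1) is locally convergent and the following hold at every simple zero $\alpha$ of every smooth $f$.*

(a) *Every generated sequence converging to $\alpha$ follows some run or has R-order at least $\beta$.*

(b) *If the machine is deterministic, all $\kappa$-balanced starting values close enough to $\alpha$ give sequences that follow the initial run. Here $\kappa>0$ depends only on $R$.*

(c) *If the machine is not deterministic, every run is followed by some generated sequence converging to $\alpha$.*

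*Proof.* The state will be recorded in the quotients $a_{n+1}/a_n$, and the counters in small deviations of these quotients. Every seventh iterate carries no counter data and serves to inspect the others.

*Step 1: a graph of ratios.* For each instruction $I$ from $q$ to $q'$, draw the path

$$(q,0)\to\dots\to(q,5)\to(I,6)\to\dots\to(I,7T-1)\to(q',0).$$

Vertices whose second index is $6$ modulo 7 are *check vertices*. The others form *blocks* of six consecutive vertices.

If $q$ has colour $i$, give the vertex $(q,j)$ or $(I,j)$ a weight $w=(1+o(1))Wp_i^{\,j}$, where $W$ is large. By the prime number theorem we may take the weights to be distinct primes. The *ratio* of an arc $u\to u'$ is $w(u')/w(u)$, multiplied by $\lambda_i$ on the last arc of the path. It is close to $p_i$.

For a deterministic machine we add an entrance. Let $w^*$ be the weight of $(q_0,0)$, where $q_0$ is the initial state, and let $Q$ be a large integer. Add vertices $1,2,\dots,Q(w^*-2)$, a loop of ratio 1 at the vertex 1, and arcs $j\to j+1$ of ratio $(j+1)/j$. These are the *entrance arcs*. Join the last new vertex to $(q_0,0)$ by an arc of ratio $w^*/(w^*-2)$.

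For large $W$, distinct arcs have distinct ratios. The ratios of the non-entrance arcs lie in $(1,\beta)$, do not depend on $Q$, and are not of the form $(j+1)/j$.

Call a positive window *exact* for a path of $m$ arcs if its successive quotients are the ratios of those arcs. An exact window satisfies

$$a_n<s(a_{n-1}+\dots+a_{n-m}). \tag{3.4}$$

This follows from (3.3), unless the path contains $1\to2$. In that case the window is proportional to $(1,\dots,1,2,\dots,j)$, and (3.4) is clear.

*Step 2: rules.* The weights of a block are coprime, so they form the first column of a matrix $U\in GL_6(\mathbb Z)$. Fix one such matrix for each block. If six values $a_j$ sit on the block, define their *coordinates* $(A,B_1,\dots,B_5)$ by applying $U^{-1}$. The counter $c_i$ will be represented by $QB_i/A\approx2^{-c_i}$.

To each path of $m$ arcs we attach one or two *rules*. A rule prescribes a value $\ell(\mathbf a)$ for $a_{n+1}$ and may carry a guard. The positive integers $K$ and $L$ below will be chosen later.

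*Data rules.* Suppose the next vertex lies in a block with matrix $U'$. Apart from the entrance case below, the preceding block lies in the window, because $m\ge11$. Let $(A,B)$ be its coordinates. Then $\ell$ is the appropriate component of $U'(A',B')^{\mathsf T}$. Within an instruction $(A',B')=(A,B)$. At the end of an instruction,

$$A'=\lambda A,\qquad B_i'=2^{-d_i}\lambda\,(|B_i|+K), \tag{3.5}$$

where $\lambda$ is $\lambda_0$ or $\lambda_1$ according to the colour of its starting state. If the path ends at $(I,6)$, the rule carries the guard of $I$, if any.

*Check rules.* Suppose the path ends at the last vertex of a block with coordinates $(A,B)$. If this block belongs to a state with guarded instructions, there are two rules. Each carries the guard of one instruction $I$ and uses the weight $w$ of $(I,6)$. Otherwise there is one rule, and $w$ is the least weight of a next vertex. Put

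$$\ell=wA\quad\text{(deterministic machine)},\qquad \ell=(w-1)A+|LZ|\quad\text{(otherwise)}.$$

Here $Z=w(u)a_{n-6}-w(u')a_{n-7}$, where $u,u'$ are the vertices of $a_{n-7},a_{n-6}$. Thus $Z$ measures the deviation of the quotient leading to the previous check vertex.

*Entrance rules.* At the vertex 1 put $\ell=2a_n$. At the other entrance vertices except the last, put $\ell=2a_n-a_{n-1}$. For the block reached from the entrance, use a data rule with $(A',B')=(QD,D,\dots,D)$, where $D$ is the difference of the last two entrance values.

*Step 3: cones.* Give the entrance arcs a tolerance $\delta'$ and all other arcs a tolerance $\delta$, both rational. For a rule and $t=1,2,3$, let $V(t)$ be the closed cone of nonnegative windows defined as follows. Each successive quotient differs from the ratio of its arc by at most $t$ tolerances. In addition, a guard $c_i=0$ or $c_i>0$ imposes, respectively,

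$$QB_i\ge\big(1-\tfrac t{20}\big)A\qquad\text{or}\qquad QB_i\le\big(\tfrac12+\tfrac t{20}\big)A. \tag{3.6}$$

A check rule has *inner cone* $V(1)$ and *outer cone* $V(2)$. Every other rule has inner cone $V(2)$ and outer cone $V(3)$.

Let $\ell^0$ denote $\ell$ with $K=L=0$. Choose $\delta$ small, then $Q$ large, and then $\delta'$ small, so that:

(i) the closed intervals of three tolerances about distinct ratios are disjoint;

(ii) at every nonzero point of every $V(3)$, (3.4) holds, each coordinate $A$ is positive, and $\max\mathbf a<\ell^0<\sigma$.

This is possible because the inequalities are strict at exact windows. The order of the choices causes no difficulty at the entrance. For the block reached from it, $\ell^0/a_n$ differs from the next ratio by $O(\delta)+O(1/Q)+O_Q(\delta')$. In Step 6 we shall also take $Q$ large, $\delta'$ small in comparison with $\delta$, and then $L$ large.

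By (i) and (3.6), outer cones of distinct rules meet only at 0.

*Step 4: the function $R$.* For an integer linear form $v(\mathbf a)=\sum v_ja_j$, write $y^v=\prod y_j^{v_j}$, so that $|y^v|=2^{-v}$. The two terms of $y^v+y^{-v}$ have the same sign, and hence

$$2^{-|v|-1}\le|y^v+y^{-v}|^{-1}\le2^{-|v|}.$$

Each $\ell$ is an integer combination of such forms, their absolute values and a constant. Multiplying the corresponding factors gives a rational function $E_\ell$ with $-\log_2|E_\ell|=\ell+O(1)$.

Write the inner cone of the rule as $g_1,\dots,g_h\le0$ in the nonnegative orthant, with integer linear forms $g_i$. Put $g=\max(0,g_1,\dots,g_h)$. By compactness and homogeneity, there is an integer $M$ such that, for every rule, $\ell^0+2Mg\ge2\sigma$ outside its outer cone. Define

$$R=\sum_{\text{rules}}\frac{E_\ell}{1+y^{-2Mg_1}+\dots+y^{-2Mg_h}}. \tag{3.7}$$

No denominator vanishes when the $y_j$ are nonzero. The term of a rule has modulus $2^{-\ell-2Mg+O(1)}$.

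By (ii), $|R|\le\min|y_j|$ once all entries of the window are large. Then (3.2) gives

$$a_{n+1}\ge\sigma-O(1)\qquad\text{outside all outer cones}, \tag{3.8}$$

$$a_{n+1}\ge\min(\ell,\sigma)-O(1)\qquad\text{in the outer cone of a rule}, \tag{3.9}$$

$$|a_{n+1}-\ell|\le C\qquad\text{in the inner cone of a rule}. \tag{3.10}$$

For a rule that involves $Z$, we assert (3.10) only when $Z=0$. In (3.10), the other terms of (3.7) and the interpolation error are negligible, since $\ell^0/\sigma$ is bounded away from 1. Thus $C$ can be chosen independently of $f$ and $K$. Only the threshold for "large" depends on them.

By (3.8), (3.9) and (ii), $a_{n+1}\ge\max\mathbf a+1$. So the nodes stay distinct and the method is locally convergent.

*Step 5: proof of* (a). We may assume that the sequence does not stop and that all its windows are large.

Suppose one window lies in no outer cone. By (3.8), $a_{n+1}>s(a_n+\dots+a_{n-m+1})$. The next window violates (3.4), so it lies in no outer cone either. The inequality therefore persists, and (3.3) gives $a_n\ge c\beta^n$ for some $c>0$.

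Otherwise every window lies in an outer cone. By (i), the quotients trace an infinite path in the graph. By (3.9) this path cannot remain on the loop, so it eventually consists of instructions.

A check rule then applies at every seventh step, and the windows at those steps cover all late quotients. Hence every late quotient is within $2\delta$ of its ratio. At a guarded state, the check rule shows that one of the two guards holds with $t=2$. The following data rule shows that the guard of the instruction actually taken holds with $t=3$. The two guards are incompatible for $t=3$, so these are the same guard.

Consequently, *every late data step takes place in its inner cone*.

Let $A_\nu,B_{i,\nu}$ be the coordinates of the block at the $\nu$th state visited. By (3.5) and (3.10), for large $\nu$,

$$|A_{\nu+1}-\lambda A_\nu|\le C_1,\qquad \big|B_{i,\nu+1}-2^{-d_i}\lambda(|B_{i,\nu}|+K)\big|\le C_1, \tag{3.11}$$

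where $C_1\ge1$ is an integer independent of $f$ and $K$. Fix $K=C_1$. Then $B_{i,\nu+1}\ge2|B_{i,\nu}|+1$, so all coordinates grow at least geometrically. The numbers $\gamma_{i,\nu}=\log_2\big(A_\nu/(QB_{i,\nu})\big)$ satisfy

$$\gamma_{i,\nu+1}=\gamma_{i,\nu}+d_i+O\big(A_\nu^{-1}+B_{i,\nu}^{-1}\big), \tag{3.12}$$

and the errors are summable. So there are integers $c_{i,\nu}$ with $c_{i,\nu+1}=c_{i,\nu}+d_i$ and $|\gamma_{i,\nu}-c_{i,\nu}|\le\frac12+o(1)$.

With $t=2$, the two guards (3.6) imply $\gamma_{i,\nu}<0.16$ and $\gamma_{i,\nu}>0.73$, respectively. For large $\nu$ they therefore imply $c_{i,\nu}\le0$ and $c_{i,\nu}\ge1$. In particular, only positive counters are decreased. Each $c_{i,\nu}$ is thus eventually nonnegative or eventually a negative constant. In the latter case we replace it by 0.

The late instructions now form a run. By (3.11),

$$\log A_\nu=7T\nu\log p(\theta_\nu)+O(1).$$

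During the $\nu$th instruction, $a_n$ is comparable with $A_\nu$. So the sequence follows this run.

*Step 6: proof of* (b) *and* (c). Suppose that the blocks satisfy $0\le B_i\le2A/Q$ and that each check value is $wA+O(1)$, where $w$ is the weight of its vertex. Then all quotients differ from their ratios by $O(1/Q)+O(1/A)$. For large $Q$ and $A$, this is less than $\delta/2$.

Moreover, if $|\gamma_{i,\nu}-c_i|\le0.01$ for the true counters $c_i\ge0$ of a run, then $0<B_i\le2A/Q$ throughout that instruction and the correct guard holds with $t=1$. By (3.12), the accumulated error in $\gamma_{i,\nu}$ is as small as we please when the first coordinates are large. These observations allow an induction that keeps every window in the inner cone of the intended rule.

For (b), take $\kappa=\delta'/2$. The first window lies in the inner cone of the loop rule. By (3.10), the entrance produces the values $ja_m+O(1)$, and then a block with $A=Qa_m+O(1)$ and $B_i=a_m+O(1)$. Thus $\gamma_i\to0$ as the starting values approach $\alpha$. The induction applies to the initial run and proves (b).

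For (c), discard the first few instructions of the given run, so that it supplies a preceding path of $m$ arcs. Choose a first window along that path, ending at a check vertex $(I,6)$. Give its last block the coordinates $A$ and $B_i=2^{-c_i}A/Q$, with $A$ large, and make the earlier quotients exact. Let the last quotient exceed its ratio by a parameter $z\in[0,\delta']$. Such windows are realized by $x_j=f^{-1}(2^{-a_j})$.

Since $\delta'$ is small in comparison with $\delta$, both quotients adjacent to the check value are within $\delta$ of their ratios. Hence the next six data steps, and the check step after them, take place in their inner cones.

Let $z'$ be the excess of the new check quotient over the ratio required by the run. It depends continuously on $z$, with the value $+\infty$ allowed.

- At $z=0$ we have $Z=0$. Then (3.10) and the coefficient $w-1$ give $z'<0$, for large $Q$.
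- At $z=\delta'$, a large enough $L$ makes $\ell\ge\sigma$. Then (3.9) and (3.4) give $z'>\delta'$.

So $z'$ maps some closed subinterval onto $[0,\delta']$. Repeating this at each check step gives nested closed intervals. A common point yields a sequence that follows the run.

Finally, all constants defining $R$ are subject to finitely many explicit inequalities and can be found effectively. $\square$

Next we construct machines that behave correctly from every configuration. Write $\omega|n$ for the first $n$ letters of an infinite binary word $\omega$.

**Lemma 3.2.** *Let $0<\theta<1$.*

(a) *If $\theta$ is the limit of a computable sequence of rationals, there is a deterministic machine all of whose runs satisfy $\theta_t\to\theta$.*

(b) *If $\{r\in\mathbb Q:r>\theta\}$ is $\Sigma^1_1$, there is a machine with free choices for which the infimum of $\liminf\theta_t$ over all runs is $\theta$.*

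*The machines can be computed from the descriptions of $\theta$.*

*Proof.* Let $F$ be a primitive recursive function from finite binary words to $\mathbb Q\cap[0,1]$. Let $\Theta(v)$ be the sum of $F$ over the nonempty prefixes of $v$.

Consider a register program that stores a word $v$, under a bijective coding, and repeats the following pass forever. It clears its work registers and appends a letter to $v$. The letter is 0 in case (a) and is chosen freely in case (b). It then emits the resulting increment of $\lfloor\Theta(v)\rfloor$, which is 0 or 1.

A pass can be written as a loop program [12], in which each loop counts down a private register that its body does not alter. By induction on the nesting depth, a pass ends from any instruction and any register contents. Thus every execution eventually runs correctly along the prefixes of some infinite word $\omega$.

Following Minsky [13], store the registers as exponents of primes in $c_1$, with $c_2$ as scratch space. Each register instruction becomes a fixed succession of loops, each counting down one counter, and so it ends from any configuration. Before each register instruction, empty $c_2$, and raise $c_1$ to 1 if it is zero. Every configuration then leads to a valid code; extra prime factors are harmless.

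Let an emitted 1 increase $c_3$ and an emitted 0 increase $c_4$. After every instruction of this machine, insert a *round*. In a round, $c_3$ is moved to $c_5$ and back using states of colour 1, and then $c_4$ is moved to $c_5$ and back using states of colour 0. Colour the other states arbitrarily.

Apart from the first rounds, a round has $2c_3+O(1)$ steps of colour 1 and $2c_4+O(1)$ steps of colour 0. The sum $c_3+c_4$ tends to infinity and grows by at most 1 per round. So the length of a round is negligible in comparison with the time already elapsed. Up to $o(1)$, therefore, $\theta_t$ is a time average of $c_3/(c_3+c_4)$. When the stored word is $\omega|n$, this fraction is

$$\frac1n\sum_{j=1}^nF(\omega|j)+O(1/n). \tag{3.13}$$

For (a), let $F(v)$ be the last term of the given sequence that can be computed in $|v|$ steps, truncated to $[0,1]$, or 0 if there is none. Then $F$ is primitive recursive and tends to $\theta$, so $\theta_t\to\theta$.

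For (b), enumerate $\mathbb Q\cap[0,1]$ as $r_0,r_1,\dots$ in a primitive recursive way. By Kleene's normal form [16], $r_i>\theta$ if and only if a certain tree of integer sequences, primitive recursive uniformly in $i$, has an infinite branch. Write branches in unary, as in [6]. This gives a primitive recursive relation $\mathcal R$ such that $r_i>\theta$ if and only if some binary word $\omega'$ satisfies $\mathcal R(i,\omega'|n)$ for infinitely many $n$.

Let $\operatorname{Ack}$ be the diagonal Ackermann function. It eventually exceeds every primitive recursive function, while the relation $j<\operatorname{Ack}(n)$ is primitive recursive. Put $F(0^i1v)=r_i$ if $\mathcal R(i,v|n)$ holds for some $n$ with $n\le|v|<\operatorname{Ack}(n)$. Put $F=1$ on all other words.

For every $\omega$, either $F(\omega|n)$ is eventually 1, or all its values are at least some $r_i>\theta$. Hence every run has $\liminf\theta_t\ge\theta$.

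Conversely, let $r_i>\theta$, take a witness $\omega'$, and consider the initial run that chooses $0^i1\omega'$. For infinitely many $n$, (3.13) equals $r_i+O(1/n)$ at all word lengths between $n^2$ and $\operatorname{Ack}(n)$. The time needed to reach length $n^2$ is bounded by a primitive recursive function of $n$, and so it is $o(\operatorname{Ack}(n))$. Thus $\liminf\theta_t\le r_i$. $\square$

We can now prove the two classification theorems.

**Theorem 3.3.** *A real number $p>1$ is the R-order of a locally convergent rational method if and only if $p<s+1$ and $\{r\in\mathbb Q:r>p\}$ is $\Sigma^1_1$. In that case one may take any memory $m\ge11$ with*

$$p+sp^{-m}<s+1, \tag{3.14}$$

*and the method may be chosen to have R-order $p$ at every simple zero of every smooth function.*

*Proof.* The inequality $p<s+1$ is Theorem 2.1. A rational $r$ exceeds $p$ exactly when there exist $f$, $\alpha$ and a generated sequence converging to $\alpha$ with R-order less than $r$. Such a sequence lies in a compact rational interval. There $f$ can be coded by rational polynomials that converge rapidly in every $C^j$ norm. All the objects are thus coded by one sequence of integers, and the conditions on that sequence are arithmetical. So the set is $\Sigma^1_1$.

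Conversely, (3.14) holds for all large $m$ and is equivalent to $s(p^{-1}+\dots+p^{-m})>1$. Choose a rational $\beta>p$, with $\beta\ge3/2$, that satisfies (3.3). For large $T$ there is an even $\lambda_1$ with

$$\lambda_0=4<p^{7T}<\lambda_1<\beta^{7T}.$$

Then $p=p(\theta)$ for some $\theta\in(0,1)$. Since $p(\cdot)$ is computable and strictly increasing, the rationals above $\theta$ also form a $\Sigma^1_1$ set. Apply Theorem 3.1 to the machine of Lemma 3.2(b). By part (a) of that theorem, every sequence converging to $\alpha$ has R-order at least $p$. By part (c), the infimum is $p$. $\square$

**Theorem 3.4.** *For $1<p<s+1$, the following are equivalent.*

(i) *The number $p$ is the limit of a computable sequence of rationals.*

(ii) *There are a locally convergent rational method of R-order $p$ and $\kappa>0$ with the following property. At every simple zero of every smooth $f$, all $\kappa$-balanced starting values close enough to the zero give*

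$$\lim_{n\to\infty}\big|\log|e_n|\big|^{1/n}=p.$$

*Again, any memory $m\ge11$ satisfying (3.14) may be used.*

*Proof.* Assume (i), and choose the parameters as in the last proof. Then $\theta$ is also the limit of a computable sequence. Lemma 3.2(a) and Theorem 3.1(a), (b) give (ii).

Assume (ii). Take $f(x)=x$ and small balanced rational starting values. The iterates form a computable sequence of nonzero rationals. Approximating $|\log|x_n||^{1/n}$ to within $1/n$ gives (i). $\square$

**Remark 3.5.** No rate of convergence is assumed in (i), so $p$ need not be computable. If $p$ is transcendental and $f$ is a polynomial, Theorem 2.2 shows that the quotients $\log|e_{n+1}|/\log|e_n|$ of the sequences in (ii) do not converge. The order then exists as a limit but cannot be read from successive ratios.

## 4. Algorithms and Examples

The construction for Theorem 3.4 can be summarized as follows.

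**Algorithm 4.1.** *Step 1:* Given rational bounds $1<p_-\le p\le p_+<s+1$, choose $m,\beta,T,\lambda_0,\lambda_1$ with $p_0<p_-$ and $p_+<p_1$.

*Step 2:* Convert a program for a sequence tending to $p$ into a program for a sequence tending to $\theta=\log(p/p_0)/\log(p_1/p_0)$.

*Step 3:* Build the machine of Lemma 3.2(a).

*Step 4:* Construct its graph, rules and cones, and form $R$ by (3.7).

*Step 5:* Output the method (3.1).

The algorithm never runs the given program; it only translates it. This leads to the following result.

**Theorem 4.2.** *Let $s=1$ and $m=11$.*

(a) *No algorithm can distinguish the rational methods of R-order $1.1$ from those of R-order $1.9$. This remains true if the input is promised to be locally convergent and to satisfy Theorem 3.4(ii) with one of these two values.*

(b) *If the input is only promised to be locally convergent with R-order $1.1$ or $1.9$, then recognizing the value $1.9$ is $\Pi^1_1$-hard.*

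*In particular, it is undecidable whether a locally convergent rational method has higher order than the secant method.*

*Proof.* Both numbers satisfy (3.14), and we may fix parameters with $p_0<1.1$ and $1.9<p_1$.

For (a), take a Turing machine. Let the $n$th term of a sequence be $1.1$ if it halts within $n$ steps, and $1.9$ otherwise. Algorithm 4.1 produces a method whose order decides the halting problem.

For (b), take a computable tree of integer sequences. Consider the rationals $r$ such that either $r>1.9$, or $r>1.1$ and the tree has an infinite branch. This set is $\Sigma^1_1$, uniformly in the tree. The proof of Theorem 3.3 effectively produces a method whose R-order is $1.9$ exactly when the tree has no infinite branch, and $1.1$ otherwise. The absence of an infinite branch is a $\Pi^1_1$-complete property [16]. $\square$

**Example 4.3.** For $s=1$ and $m=11$, condition (3.14) holds whenever $1<p\le1.999$. So there is a derivative-free method of order $\pi/2$, in the sense of Theorem 3.4(ii), that uses one new function value per step and twelve stored points. With the same memory, the Newton data $f,f'$ give a method of order $e$, and the data $f,f',f''$ give one of order $\pi$.

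**Example 4.4.** For a set $X$ of positive integers, put $p_X=1+\sum_{j\in X}4^{-j}$.

If $X$ is the halting set, then $p_X$ is not computable, but Theorem 3.4 applies to it.

If $X$ is a complete $\Pi^1_1$ set, then $r>p_X$ is witnessed by finitely many integers outside $X$, which is a $\Sigma^1_1$ condition. By Theorem 3.3, $p_X$ is the R-order of a rational method. It is not the limit of any computable sequence, since its digits determine $X$. Hence the two theorems describe different sets of numbers.

**Remark 4.5.** These statements concern exact arithmetic. The formulas (3.7) are very large and are not proposed for practical computation, so we report no numerical tables.

## 5. Conclusion

We have determined the R-orders above 1 of locally convergent rational one-point iterations with finite memory and $s$ evaluations per step. They are the numbers below $s+1$ whose upper rational cut is $\Sigma^1_1$. Those that can also be attained as a true limit from all nearby balanced starting values are the limits of computable sequences. For polynomial equations, an order obtained from convergent ratios is always algebraic, but no algorithm finds the order of every rational method. We have not determined the least memory at which the order becomes undecidable, nor the largest order for a given memory.
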